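# Risk-Ordered Static Group Testing Schemes: Optimality Conditions, Exact Algorithms, and a Counterexample

Claude

*Autonomous unpublished manuscript*

**Abstract.** A static Dorfman scheme assigns subjects to groups by the rank of their estimated risk, in the same way for every batch. Aprahamian, Bish, and Bish (2020) state that, for independent and identically distributed (iid) continuous risks, some optimal static scheme is *ordered*: each group consists of consecutive ranks. We show that this is false in general. We then prove a stronger conclusion, that an ordered scheme is optimal for every prescribed list of group sizes, in three settings. (1) The risks are iid and the log-risk $-\log(1-P)$ has a log-concave density or, more generally, a bi-log-concave distribution. (2) The risks are arbitrarily dependent and the largest allowed group size times the largest risk is at most one; this threshold is sharp. (3) The risks are iid with a smooth positive density, group sizes are bounded, and the batch is large. In setting (2), and in setting (1) when the mean log-risk is at most $1/2$, we find an optimal scheme in polynomial time under any limit on the number of distinct group sizes. For arbitrary risk distributions, we bound the loss from ordering and solve the problem with two group sizes exactly. The positive results cover the expectation-based model for all cost weights, and the robust model under a weaker cost condition than the one used previously.

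**Keywords:** group testing • Dorfman testing • ordered partitions • order statistics • bi-log-concavity • dynamic programming

## 1. Introduction and Motivation

Laboratories that screen large populations often combine specimens to save tests. In the procedure of Dorfman (1943), a group is tested once, and its members are retested individually only if that test is positive. When subjects differ in their probability of being positive (their *risk*), the laboratory must choose both the group sizes and the members of each group. A *dynamic* scheme makes these choices anew for each batch. A *static* scheme makes them once, in terms of risk ranks, and is therefore easier to operate.

For known risks and perfect tests, Hwang (1975) proves that some optimal partition is ordered. Chakravarty et al. (1982) study this property for a class of additive partitioning problems, and Aprahamian et al. (2019) extend Hwang's result to imperfect tests. Malinovsky (2019) shows that it fails for the Sterrett and modified Dorfman procedures. Landolfi and Lall (2023) treat exchangeable subjects, for whom only the group sizes matter. Static schemes are designed heuristically by McMahan et al. (2012).

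The closest work to ours is Aprahamian et al. (2020), hereafter ABB. They optimize static schemes that use at most $\gamma$ distinct group sizes. Their Theorem 2 asserts that an ordered optimum exists for every iid continuous risk distribution. Their Theorem 3 then formulates the problem as a constrained shortest path integer program, for which no polynomial-time algorithm is given when $\gamma$ is general.

The proof of ABB's Theorem 2 fixes a realization of the risks and applies one of two interchanges to a pair of groups. Which interchange is used depends on the realization (see the two subcases of their Case II). The argument therefore yields an ordered scheme for each realization, whereas a static design needs one scheme for all realizations. This gap cannot be closed without further assumptions.

We make four contributions. First, we prove that ordering is optimal for every prescribed list of group sizes under any one of three assumptions: iid bi-log-concave log-risks, sufficiently low risks, or large batches with bounded group sizes and a smooth positive iid risk density (Theorem 1). The first case is the central one, as it restricts neither the batch size nor the group sizes. It rests on an inequality for expected products of order statistics.

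Second, we replace the integer program by a dynamic program that is polynomial in both the batch size and $\gamma$. This applies in the low-risk case, and in the bi-log-concave case with mean log-risk at most $1/2$ (Theorem 2).

Third, with no distributional assumption, we bound the cost of using ordered schemes and give an exact polynomial-time algorithm for $\gamma\le2$ (Theorem 3).

Fourth, we construct instances that meet all of ABB's assumptions and have no ordered optimum (Theorem 4). They also show that our low-risk threshold is sharp.

Sections 2 and 3 describe the model. Section 4 states the structural and algorithmic results, Section 5 presents the counterexample, and Section 6 concludes. The appendix contains the proofs.

## 2. The Notation and the Decision Problem

We use the model of ABB. A batch has $N$ subjects with sorted risk estimates $\tilde P^{(1)}\le\dots\le\tilde P^{(N)}$. The subject of rank $m$ has true risk $t(\tilde P^{(m)},\Xi^m)\in[0,1]$. The errors $\Xi^m\in[-\delta,\delta]$ are iid and independent of the estimates. The function $t$ is continuous and nondecreasing in both arguments, and $t(p,0)=\mathbf E[t(p,\Xi^m)]=p$. Given the true risks, the subjects' statuses are independent. We assume that the estimates are iid only where we say so.

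The test has sensitivity $Se$ and specificity $Sp$, with $Se+Sp\ge1$, regardless of group size. A false negative, a false positive, and a test have nonnegative costs $\lambda_1$, $\lambda_2$, and $\lambda_3$. Normalizing these to sum to one does not change the optimal schemes.

A *scheme* $\boldsymbol\Omega$ is a partition of the set of ranks $S=\{1,\dots,N\}$. A group is a *singleton* if it has one member and a *pool* otherwise. The *profile* of a scheme is its multiset of group sizes. Sizes may not exceed a cap $\bar n\le N$, and $\bar n=N$ gives the problem of ABB. A scheme is *feasible* if it also has at most $\gamma$ distinct sizes, where $1\le\gamma\le\bar n$.

We write $A\prec B$ if every rank in $A$ is smaller than every rank in $B$.

**Definition 1.** A scheme is *ordered* if $A\prec B$ or $B\prec A$ for any two of its groups. It is *standard* if every singleton has a higher rank than every pooled subject.

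## 3. Optimization Models and the Objective Function

### 3.1. Optimization Models

Let $Q(G;\boldsymbol p)$ be the expected cost of group $G$ when the true risks are $\boldsymbol p$.

**Expectation-Based Model (EM).** The cost $c(G)$ of a group is the expectation of $Q$ over both the estimates and the errors.

**Robust Model (RM).** The cost $c(G)$ is the expectation, over the estimates, of the maximum of $Q$ over errors in $[-\delta,\delta]$.

Both models minimize $\sum_{G\in\boldsymbol\Omega}c(G)$ over feasible schemes. In RM, maximizing group by group is the same as maximizing over the batch, because the errors range over a box.

### 3.2. The Objective Function

Put $\ell=\lambda_2(1-Sp)$ and $\beta=(Se+Sp-1)(\lambda_3+\ell)$. Equations (10)–(12) of ABB give

$$Q(\{m\};\boldsymbol p)=\lambda_3+\lambda_1(1-Se)p_m+\ell(1-p_m)\tag{1}$$

and, for a pool $G$,

$$Q(G;\boldsymbol p)=\lambda_3(1+|G|Se)+\sum_{m\in G}\big[\lambda_1(1-Se^2)p_m+\ell\, Se(1-p_m)\big]-\beta|G|\prod_{m\in G}(1-p_m).\tag{2}$$

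Compared with testing its members individually, a pool therefore saves

$$\sigma(G)=\beta|G|\prod_{m\in G}(1-p_m)-\lambda_3+(1-Se)\sum_{m\in G}\big[\lambda_3+\ell-(\ell+\lambda_1Se)p_m\big].\tag{3}$$

A subject with estimate $\tilde P$ has *effective risk* $t(\tilde P,0)$ in EM and $t(\tilde P,\delta)$ in RM. Let $P_1\le\dots\le P_N$ be the sorted effective risks, and let $\bar p\le1$ be an almost sure upper bound on them. **For RM, and only for RM, we assume throughout that**

$$\lambda_1(1-Se^2)+\beta k(1-\bar p)^{k-1}\ge \ell\,Se\qquad(2\le k\le\bar n).\tag{4}$$

**Remark 1.** ABB's condition $\lambda_1(1-Se)\ge\ell$ implies (4). Condition (4) also holds for *all* cost weights if $\bar n\bar p\le1$ and $2(1-\bar p)(Se+Sp-1)\ge Se$, because $k(1-\bar p)^{k-1}$ is then nondecreasing for $k\le\bar n$.

For a list $G$ of ranks, possibly with repetitions, define

$$\Pi(G)=\prod_{m\in G}(1-P_m),\qquad F(G)=\mathbf E[\Pi(G)].$$

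We call $|G|F(G)$ the *yield* of pool $G$. The total yield of the pools of $\boldsymbol\Omega$ is $V(\boldsymbol\Omega)$. A standard scheme is *yield-maximal* if it maximizes $V$ among standard schemes with its profile.

**Lemma 1.** *Among standard schemes with a given profile, the cost equals a constant minus $\beta V(\boldsymbol\Omega)$. A yield-maximal scheme has minimum cost among all schemes with its profile.*

## 4. Structural Properties and Algorithms

### 4.1. Optimality of Ordered Schemes

The *log-risk* of a subject with effective risk $P$ is $Y=-\log(1-P)$.

**Definition 2.** The risks are *regular* if the unsorted log-risks are iid with distribution function $H$ and density $h$ such that:

- $h$ is positive and continuous on an open interval and zero elsewhere;
- on that interval, $h/(1-H)$ is nondecreasing and $h/H$ is nonincreasing.

The second requirement says that $H$ and $1-H$ are log-concave, which Dümbgen et al. (2017) call bi-log-concavity. Every log-concave density has this property (Bagnoli and Bergstrom 2005).

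For example, suppose the effective risk has a beta distribution on any $[a,b]\subseteq[0,1]$, with shape parameters $r,s\ge1$. Its log-risk has density proportional to $(1-a-e^{-y})^{r-1}(e^{-y}-1+b)^{s-1}e^{-y}$, which is log-concave. Such risks, including uniform ones, are regular.

Our main result is the following.

**Theorem 1.** *Fix any profile with sizes at most $\bar n$.*

*(a) If the risks are regular, every yield-maximal scheme is ordered, and the yields of its pools strictly decrease from the lowest-risk pool to the highest. This holds for all $N$ and $\bar n$.*

*(b) If $\bar n\bar p\le1$, the ordered scheme with nonincreasing group sizes is yield-maximal, for every joint distribution of the estimates.*

*(c) Suppose the effective risks are iid with a density that is positive and continuously differentiable on its support $[\underline p,\bar p]\subset[0,1)$. There is an $N_0$, depending only on the density and $\bar n$, such that every yield-maximal scheme is ordered when $N\ge N_0$.*

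*In each case, EM and RM have an ordered optimum for every $\gamma$. The same is true under any other satisfiable restriction on the profile.*

Part (b) is an elementary use of the interchange of Hwang (1975) and ABB: its hypothesis makes the favorable direction the same for all realizations. In parts (a) and (c) the direction can vary, so the comparison must be made in expectation.

The tool for part (a) is the next lemma. Let $G=\{g_1<\dots<g_n\}$ and $G'=\{g'_1<\dots<g'_n\}$ be different subsets of $S$. We call $G\to G'$:

- an *upward move* if, for some $r$, $g_i'>g_i$ for $i\le r$ and $g_i'=g_i$ for $i>r$;
- a *downward move* if, for some $r$, $g_i'=g_i$ for $i\le r$ and $g_i'<g_i$ for $i>r$.

Put $\mu(G)=\mathbf E[-\log\Pi(G)]$.

**Lemma 2.** *For regular risks, every upward or downward move satisfies*

$$F(G')\ge F(G)\,[1+\mu(G)-\mu(G')].$$

*The inequality is strict for upward moves.*

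For deterministic risks this would be the tangent inequality for the exponential function. The lemma shows that it survives the dependence among order statistics for the moves that an interchange requires.

### 4.2. Limiting the Number of Distinct Sizes

The limit $\gamma$ is difficult to handle because one size may recur in distant parts of a scheme. The next lemma restricts how sizes can recur.

**Lemma 3.** *Suppose the risks are regular and $\mathbf E[Y]\le1/2$. A yield-maximal scheme has no pools $B_1\prec A\prec B_2$ with $|A|>|B_1|=|B_2|\ge6$.*

**Theorem 2.** *Given the costs $c(G)$ of all groups of at most $\bar n$ consecutive ranks, an optimal scheme for EM or RM can be found in:*

*(a) $O(\gamma^2\bar nN^3)$ operations, if the risks are regular and $\mathbf E[Y]\le1/2$;*

*(b) $O(\gamma\bar nN)$ operations, if $\bar n\bar p\le1$.*

The scheme found is optimal among all feasible schemes, ordered or not. The moment condition in (a) holds, for instance, whenever $\bar p\le0.39$. For iid continuous risks, Lemma 2 of ABB expresses the input costs through integrals of dimension at most three.

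### 4.3. Arbitrary Risk Distributions

**Theorem 3.** *Let the estimates have any joint distribution.*

*(a) For each profile, some ordered scheme exceeds the minimum cost for that profile by at most $\beta\sum_n n[1-(1-\bar p)^n]$, where the sum is over the distinct pool sizes. In particular, the best feasible ordered scheme is within $\beta\gamma\bar n$ of optimal.*

*(b) The best scheme with at most two distinct pool sizes, with or without singletons, can be found with a number of arithmetic operations and evaluations of $F$ and $c$ that is polynomial in $N$. The same holds for EM and RM with $\gamma\le2$.*

Thus, for a fixed cap, the formulation of ABB loses only $O(1/N)$ per subject, even where it is not exact.

## 5. Case Study: Instances with No Ordered Optimum

**Theorem 4.** *Let $n\ge2$ and $N\ge6n+1$, and let $\mathcal I\subset(0,1)$ be an open interval containing $1/(n+1)$. There is an instance of EM with the following properties.*

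1. *The risks are iid, with a positive smooth density on a compact subinterval of $\mathcal I$.*
2. *All cost weights are positive, $Se+Sp>1$, and $\lambda_1(1-Se)>\lambda_2(1-Sp)$.*
3. *Every ordered scheme costs strictly more than the scheme $\boldsymbol\Omega^\circ$ whose only pools are*
$$\{2,\dots,n+1\}\quad\text{and}\quad\{1\}\cup\{n+2,\dots,2n+1\}.$$

*Hence no optimal scheme is ordered when $\gamma\ge3$ and $\bar n\ge n+1$.*

In the smallest instance, $N=13$, $Se=0.8$, $Sp=0.95$, and the weights are nearly proportional to $(5,10,1)$. The pools $\{2,3\}$ and $\{1,4,5\}$, together with eight singletons, beat every ordered scheme. This contradicts Theorem 2 of ABB and the equivalence asserted in their Theorem 3.

The construction concentrates the risk near $1/(n+1)$, where pools of sizes $n$ and $n+1$ have equal yield. The best assignment then depends on second moments of the order statistics, which we control through rare low and high risks. The cost advantage we obtain is very small.

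Taking $\bar n=n+1$ shows that the constant 1 in Theorem 1(b) cannot be increased for any $\bar n\ge3$. Since $N$ can be arbitrarily large, the number $N_0$ in Theorem 1(c) must depend on the density.

## 6. Conclusions and Suggestions for Future Research

Ordering is not always optimal for static schemes, so the theorem of ABB cannot be strengthened in its stated generality. Under each assumption of Theorem 1, ordering is optimal for every profile. Under the assumptions of Theorem 2, the design problem is solvable in polynomial time for every $\gamma$.

Our conditions are sufficient, and we do not characterize all distributions for which ordering is optimal. The exponential mixture in ABB's chlamydia study has a decreasing hazard rate and is not regular. Theorem 3 applies to it once it is restricted to $[0,1]$, but we do not determine whether the schemes reported there are exactly optimal. We also leave open whether an iid counterexample exists with perfect tests or with $\gamma=2$, and the complexity of the problem for arbitrary distributions when $\gamma\ge3$.

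## Appendix. Mathematical Proofs

For disjoint pools $A$ and $B$, let $A^\downarrow$ and $A^\uparrow$ be the lowest and the highest $|A|$ ranks of $A\cup B$. Define $B^\downarrow$ and $B^\uparrow$ likewise. The *interchange in favor of $A$* replaces $(A,B)$ by $(A^\downarrow,B^\uparrow)$. It preserves the profile and keeps a scheme standard.

Unless $A\prec B$, the change $A\to A^\downarrow$ is a downward move: the $i$th element of $A$ is unchanged exactly when no element of $B$ lies below it. Similarly, $B\to B^\uparrow$ is an upward move.

For a list $I$, we write $I+k$ for the list with $k$ added to each entry. Inequalities between lists are entrywise.

### A.1. Proof of Lemma 1

Expressions (1) and (2) are affine in each risk. Hence, in EM, averaging over the independent errors evaluates them at the effective risks.

In RM, the derivative of (2) with respect to $p_m$ is

$$\lambda_1(1-Se^2)-\ell Se+\beta|G|\prod_{i\in G\setminus\{m\}}(1-p_i),$$

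which is nonnegative by (4). So the worst case for a pool occurs at the effective risks. The same holds for singletons if $\lambda_1(1-Se)\ge\ell$. Otherwise their worst error is $-\delta$, and their worst-case cost is nonincreasing in rank.

Suppose a singleton has a lower rank than a pooled subject, and swap the two. If all groups are evaluated at the effective risks, the total cost is a constant minus the savings (3). These savings are nonincreasing in each risk, so the cost does not rise. In the remaining case, neither the pool's cost nor the singleton's cost rises.

Repeated swaps give a standard scheme. Among standard schemes with one profile, all terms of (1) and (2) other than the products have a fixed total. □

### A.2. Moving a Group One Rank at a Time

Assume the setting of Theorem 1(a) or 1(c). Let $y$ be the quantile function of $Y$, and put $\rho=y'>0$ and $q=e^{-y}$. We may write $1-P_m=q(U_m)$, where $U_1<\dots<U_N$ are uniform order statistics. Thus $F$ strictly decreases when any entry of its argument increases. Regularity says that

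$$u\rho(u)\text{ is nondecreasing},\qquad(1-u)\rho(u)\text{ is nonincreasing}.\tag{5}$$

Since $y\ge0$, the function $\rho$ is integrable at zero. In both settings,

$$\mathbf E[Y]=y(0+)+\int_0^1(1-u)\rho(u)\,du<\infty.\tag{6}$$

For $1\le j<N$, put $z_j=\mathbf E[y(U_{j+1})-y(U_j)]>0$. Let $\mathbf E_j$ denote expectation for points $0<X_1<\dots<X_{N+1}<1$ with density proportional to $\rho(x_{j+1})$.

A *step at $j$* moves one entry of a list between $j$ and $j+1$, leaving the list $T$ of other entries fixed. Its *index list* $I$ consists of:

- $j+1$, for the moving entry;
- $m$, for each entry $m\le j$ of $T$;
- $m+1$, for each entry $m>j$ of $T$.

Then

$$F(T,j)-F(T,j+1)=z_j\,s,\qquad\text{where } s=\mathbf E_j\prod_{i\in I}q(X_i).\tag{7}$$

To see this, write $q(U_j)-q(U_{j+1})=\int_{U_j}^{U_{j+1}}q\rho$ and regard the integration variable as an extra point. The normalizing constant is $\mathbf E\int_{U_j}^{U_{j+1}}\rho=z_j$. We call $s$ the *slope* of the step.

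**Lemma 4.** *An upward move from $G$ can be made by upward steps that all satisfy $I\ge G+1$. A downward move from $G$ can be made by downward steps that all satisfy $I\le G$.*

*Proof.* For an upward move, take $j=1,\dots,N-1$ in turn. At stage $j$, advance each entry $i$ with $g_i\le j<g_i'$, beginning with the one that has $g_i=j$, if any.

Consider a step of entry $i$. Its index is $j+1\ge g_i+1$. An entry $l$ currently above $j$ has index at least $g_l+1$. Any other entry $l$ currently at or below $j$ has $g_l\le j<g_i'$. It cannot be stationary, since a stationary entry has $l>i$ and hence $g_l=g_l'>g_i'$. By our order of steps it has already advanced, so its index is at least $g_l+1$.

For a downward move, take $j=N-1,\dots,1$. Lower each entry with $g_i'\le j<g_i$, beginning with the one that has $g_i=j+1$, if any. The moving entry, and the entries at or below $j$, have indices no larger than their original ranks. By the symmetric argument, each other entry above $j$ has already been lowered, so the same holds for it. □

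**Lemma 5.** *For regular risks, $s\ge F(I)$ if $\max I\le N$, and $s<F(I-1)$ if $\min I\ge2$.*

*Proof.* Under $\mathbf E_j$, the point $X_{j+1}$ has density proportional to $\rho(u)u^j(1-u)^{N-j}$. Its likelihood ratio to $U_{j+1}$ is proportional to $(1-u)\rho(u)$, which is nonincreasing. We can therefore couple copies $\tau$ of $X_{j+1}$ and $\tau'$ of $U_{j+1}$ so that $\tau\le\tau'$.

Let $\xi_1,\dots,\xi_N$ be further independent uniforms. Generate $X$ by sorting

$$\tau\xi_i\ (i\le j),\qquad\tau,\qquad\tau+(1-\tau)\xi_i\ (j<i\le N).$$

Generate $U$ in the same way from $\tau'$, omitting $\xi_N$. Both vectors have the correct law. Raising points and deleting one point cannot lower the $i$th smallest point, so $X_i\le U_i$ for all $i\le N$. This proves the first bound.

Reflecting by $u\mapsto1-u$ and using the other half of (5) gives a coupling with $X_i\ge U_{i-1}$ for all $i\ge2$. The likelihood ratio of $X_{j+1}$ to $U_j$ is proportional to $u\rho(u)$. This is not constant, because $\rho$ is integrable at zero. Thus $X_{j+1}>U_j$ with positive probability. Since $j+1\in I$, the second bound is strict. □

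**Proof of Lemma 2.** By Lemmas 4 and 5, an upward move can be made with all slopes less than $F(G)$. A downward move can be made with all slopes at least $F(G)$. Sum (7) over the steps, noting that their weights $z_j$ add up to $|\mu(G')-\mu(G)|$. □

### A.3. Proof of Theorem 1

**Part (a).** Let $A$ and $B$ be distinct pools of a yield-maximal scheme with $|A|F(A)\ge|B|F(B)$. Suppose that $A\prec B$ fails. Then

$$\Delta=\mu(A)-\mu(A^\downarrow)=\mu(B^\uparrow)-\mu(B)>0.$$

By Lemma 2, the interchange in favor of $A$ raises $V$ by strictly more than

$$\Delta\,\big[\,|A|F(A)-|B|F(B)\,\big]\ge0,$$

a contradiction. Hence $A\prec B$. Two pools cannot have equal yields, since each would precede the other.

**Part (b).** Let $|A|\ge|B|\ge2$. Since $\Pi(A^\downarrow)\Pi(B^\uparrow)=\Pi(A)\Pi(B)$, the realized gain from the interchange in favor of $A$ is

$$\big[\Pi(A^\downarrow)-\Pi(A)\big]\left[|A|-|B|\frac{\Pi(B)}{\Pi(A^\downarrow)}\right].$$

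The first factor is nonnegative. For $k\le\bar n$ we have $1-\bar p\ge(k-1)/k$, so

$$\Pi(A^\downarrow)\ge(1-\bar p)^{|A|-|B|}\,\Pi(B)\ge\frac{|B|}{|A|}\Pi(B).$$

The gain is therefore nonnegative for every realization.

Start from a yield-maximal scheme and interchange repeatedly in favor of one largest pool. Its sum of ranks falls with each nontrivial interchange, so it eventually precedes all other pools. Repeat with the remaining pools.

**Part (c).** Here $\rho$ is positive and continuously differentiable on $[0,1]$. All constants and error terms below depend only on the density and $\bar n$.

Let $\hat F(I)=\mathbf E\prod_{i\in I}q(X_i)$, where $X$ now denotes $N+1$ ordinary uniform order statistics. By (7),

$$s=\hat F(I)+\frac{\operatorname{Cov}\big(\rho(X_{j+1}),\prod_{i\in I}q(X_i)\big)}{\mathbf E[\rho(X_{j+1})]}.$$

With $v_i=\mathbf E[X_i]=i/(N+2)$, we have $\operatorname{Cov}(X_i,X_l)=(\min\{v_i,v_l\}-v_iv_l)/(N+3)$. The fourth central moments are uniformly $O(N^{-2})$. Linearizing the two functions at the means thus leaves remainders of $L^2$ norm $o(N^{-1/2})$. Uniformly in $j$ and in lists $I$ of length $n\le\bar n$,

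$$s=\hat F(I)+N^{-1}\Psi_n\big(v_{j+1},(v_i)_{i\in I}\big)+o(N^{-1}),\tag{8}$$

where

$$\Psi_n(u,\boldsymbol w)=-\frac{\rho'(u)}{\rho(u)}\Big(\prod_{i=1}^nq(w_i)\Big)\sum_{i=1}^n\rho(w_i)\big(\min\{u,w_i\}-uw_i\big)$$

is continuous on $[0,1]^{n+1}$. Raising one entry of $I$ by one lowers $\hat F(I)$ by at least $(1-\bar p)^{\bar n}\min\rho/(N+2)$. Also, any two weights $z_j$ have ratio at most $\max\rho/\min\rho$.

Suppose neither of two pools $A,B$ precedes the other. Let $G$ be either pool, and let $n=|G|$. Carry out $G\to G^\uparrow$ and $G\to G^\downarrow$ as in Lemma 4. Let $L^+,L^-\ge1$ be the numbers of steps and $L=L^++L^-$. Let $s_G^+$ and $s_G^-$ be the average slopes of the two moves, with weights $z_j$.

At the $r$th upward step, $I\ge G$ and the sum of $I$ exceeds that of $G$ by at least $r$. At the $r$th downward step, $I\le G$ and the sum of $I$ falls short by at least $\max\{r-n,0\}$. Averaging (8) gives, for a constant $c_0>0$,

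$$N(s_G^--s_G^+)\ge c_0\max\{1,L-2\bar n\}-\omega-o(1),\tag{9}$$

where $\omega$ is the oscillation of $\Psi_n$ over the arguments that occur.

Because $\Psi_n$ is bounded, the right side of (9) is positive for large $N$ whenever $L$ exceeds some constant $L_0$. Suppose instead that $L\le L_0$. We have

$$L=\sum_{m\in G^\uparrow}m-\sum_{m\in G^\downarrow}m\ge\max(A\cup B)-\min(A\cup B).$$

So all arguments of $\Psi_n$ are within $O(1/N)$ of each other, and $\omega=o(1)$. In both cases, $s_G^->s_G^+$ for $N\ge N_0$.

The gains from the interchanges in favor of $A$ and of $B$ are positive multiples of $|A|s_A^--|B|s_B^+$ and $|B|s_B^--|A|s_A^+$, respectively. These two numbers have a positive sum. One interchange therefore raises $V$, and the scheme is not yield-maximal.

The final assertion of the theorem follows by applying Lemma 1 to an optimal profile. □

### A.4. Proof of Lemma 3

We use two standard facts.

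**(F1)** Suppose $0<X_1<\dots<X_K<1$ has density proportional to $\prod_i x_i^{a_i}$, with $r_i=i+a_1+\dots+a_i>0$ for all $i$. Then, jointly in $m$, $-\log X_m=\sum_{i\ge m}\mathcal E_i/r_i$ for iid unit exponentials $\mathcal E_i$. This version of the representation of Rényi (1953) follows by changing variables to $x_i/x_{i+1}$, with $x_{K+1}=1$.

**(F2)** Under a density on $(0,\infty)^K$ with supermodular logarithm, nondecreasing functions are nonnegatively correlated. This is the FKG inequality; see Karlin and Rinott (1980). Reweighting such a density by a nondecreasing integrable factor therefore gives a stochastically larger law. A nonincreasing factor gives a stochastically smaller law.

**Lemma 6.** *Assume the hypotheses of Lemma 3. Let $G\prec G'$ have size $n$, and put $W=\Pi(G)-\Pi(G')$ and $k=\lceil n/2\rceil$. For $C\subseteq S$,*

$$F(C+1)\le\frac{\mathbf E[W\,\Pi(C)]}{\mathbf E[W]}\le F(C-k-1),$$

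*where each inequality holds whenever its shifted ranks lie in $S$.*

*Proof.* Move $G$ to $G'$ by taking its highest entry to its destination, then the next highest, and so on. Entries never collide. At a step at $j$, the index list $I$ therefore has $n$ distinct entries, and $j\notin I$.

Apply (7) to these steps, both with and without $C$ appended to the fixed entries. The ratio in the lemma is then a weighted average of terms $\mathbf E_\nu\prod_{m\in C}q(X_{m'})$. Here $m'\in\{m,m+1\}$, and $\nu$ is a law on $N+1$ ordered points with density proportional to $\rho(x_{j+1})\prod_{i\in I}q(x_i)$. It suffices to prove that, under $\nu$,

$$(X_m)_{m\le N}\le_{st}(U_m)_{m\le N},\qquad(X_m)_{m\ge k+2}\ge_{st}(U_{m-k-1})_{k+2\le m\le N+1}.\tag{10}$$

Use coordinates $e_i>0$ defined by $x_m=1-\exp(-e_1-\dots-e_m)$. Each $x_m$ is nondecreasing in $\boldsymbol e$, and the logarithm of the Jacobian is linear.

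*First comparison.* Let $\nu_1$ have density proportional to $(1-x_{j+1})^{-1}$. By the reflection of (F1), the $e_i$ are independent exponentials under $\nu_1$, with positive rates

$$N+2-i-\mathbf 1\{i\le j+1\}\ge N+1-i.$$

The corresponding rates for $U$ are $N+1-i$. So the first comparison in (10) holds under $\nu_1$. The ratio $d\nu/d\nu_1$ is proportional to $(1-x_{j+1})\rho(x_{j+1})\prod_{i\in I}q(x_i)$, which is nonincreasing. By (F2), the comparison also holds under $\nu$.

*Second comparison.* Let $\nu_2$ have density proportional to

$$(1-x_{N+1})^k\,x_{j+1}^{-1}\prod_{i\in I}x_i^{-1/2}.$$

This is the law of the first $N+1$ among $N+1+k$ ordered points with density proportional to $x_{j+1}^{-1}\prod_{i\in I}x_i^{-1/2}$. The rates in (F1) are

$$r_i=i-\mathbf 1\{i\ge j+1\}-\tfrac12|I\cap\{1,\dots,i\}|.$$

They are positive: $r_i\ge i/2$ for $i\le j$, and $r_i\ge(i-1)/2$ for $i>j$ because $j\notin I$. Moreover, $r_i\ge i-k-1$. Hence, for all $m\ge k+2$,

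$$-\log X_m\le\sum_{i=m}^{N+1+k}\frac{\mathcal E_i}{i-k-1}.$$

The right sides have the joint law of the variables $-\log U_{m-k-1}$. So the second comparison in (10) holds under $\nu_2$.

The log-density of $\nu_2$ in $\boldsymbol e$ is supermodular, because $-\log x_m$ is a convex function of $e_1+\dots+e_m$. The ratio $d\nu/d\nu_2$ is proportional to

$$x_{j+1}\rho(x_{j+1})\cdot\prod_{i\in I}\left[q(x_i)\sqrt{\frac{x_i}{1-x_i}}\right]\cdot\prod_{i\in I}\sqrt{\frac{1-x_i}{1-x_{N+1}}}\cdot(1-x_{N+1})^{n/2-k}.\tag{11}$$

By (5) and (6),

$$u(1-u)\rho(u)\le\int_0^u(1-v)\rho(v)\,dv\le\mathbf E[Y]\le\tfrac12.$$

Thus $q(u)\sqrt{u/(1-u)}$ is nondecreasing. Also, $(1-x_i)/(1-x_{N+1})=\exp(e_{i+1}+\dots+e_{N+1})$ and $n/2-k\le0$. All four factors in (11) are therefore nondecreasing in $\boldsymbol e$, and (F2) completes the proof of (10). □

Now suppose a yield-maximal scheme has pools $B_1\prec A\prec B_2$ of sizes $n$, $n+d$, $n$, with $n\ge6$ and $d\ge1$. By Theorem 1(a), $A$ is an interval. Let $C$ be its first $d$ ranks, so that $C'=C+n$ consists of its last $d$ ranks. Put

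$$W_1=\Pi(B_1)-\Pi(A\setminus C),\qquad W_2=\Pi(A\setminus C')-\Pi(B_2).$$

Transferring $C$ from $A$ to $B_1$ preserves the profile, and so does transferring $C'$ from $A$ to $B_2$. Neither can raise $V$, so

$$(n+d)\,\mathbf E[W_1\Pi(C)]\le n\,\mathbf E[W_1],\qquad n\,\mathbf E[W_2]\le(n+d)\,\mathbf E[W_2\Pi(C')].$$

Lemma 6 gives

$$F(C+1)\le\frac n{n+d}\le F(C+\lfloor n/2\rfloor-1).$$

Since $\lfloor n/2\rfloor-1\ge2$, this contradicts the strict monotonicity of $F$. □

### A.5. Proof of Theorem 2

Write $c_{ij}=c(\{i+1,\dots,j\})$.

**Part (a).** Call sizes up to five *small* and the others *large*. By Lemma 1, Theorem 1(a), and Lemma 3, some ordered optimum has no subsequence of sizes $n,n',n,n'$ with $n\ne n'$ both large. Indeed, such a subsequence would place a larger pool between two smaller pools of equal large size. We call a sequence without this pattern *nonalternating*.

Enumerate the at most 32 sets $\mathcal S$ of small sizes, each size at most $\bar n$, with $|\mathcal S|\le\gamma$. For $0\le i<j\le N$, $0\le k\le\gamma$, and $n\in\{0\}\cup\{6,\dots,\bar n\}$, let $\Phi(i,j,k,n)$ be the least of the following values, or $\infty$ if none applies:

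1. $c_{ij}$, if $j-i\in\mathcal S\cup\{n\}$;
2. $\Phi(i,l,k',n)+\Phi(l,j,k-k',n)$, for $i<l<j$ and $0\le k'\le k$;
3. $\Phi(i,j,k-1,n')$, for $k\ge1$ and $6\le n'\le\bar n$.

Each recursive call shortens the interval or lowers $k$. By induction, every finite value is the cost of an ordered partition of $\{i+1,\dots,j\}$ with at most $k$ distinct sizes outside $\mathcal S\cup\{n\}$.

Conversely, consider a nonalternating ordered partition of this interval, with its small sizes in $\mathcal S$ and at most $k$ distinct large sizes. We show by induction on $k$ that its cost is at least $\Phi(i,j,k,n)$ for every $n$. If it has no large group, rules 1 and 2 suffice.

Otherwise, apply rule 3 with $n'$ equal to the size of its first large group. Use rule 2 to separate the groups of size $n'$ from the maximal stretches of other groups. No large size $n''$ occurs in two stretches, since that would give the subsequence $n',n'',n',n''$. The remaining budget $k-1$ can thus be divided among the stretches. Apply the induction hypothesis to them, and rule 1 to the groups of size $n'$.

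The optimal cost is therefore $\min_{\mathcal S}\Phi(0,N,\gamma-|\mathcal S|,0)$. There are $O(\gamma\bar nN^2)$ states, and each takes $O(\gamma N)$ operations.

**Part (b).** By Theorem 1(b), it suffices to search over nonincreasing size sequences. Let $\Lambda(m,n,k)$ be the least cost of covering ranks $1,\dots,m$ by such a sequence with at most $k$ distinct sizes, all in $[n,\bar n]$. Let $\Lambda'(m,n,k)$ additionally require that the last size be $n$. Then

$$\Lambda'(m,n,k)=c_{m-n,m}+\min\{\Lambda'(m-n,n,k),\ \Lambda(m-n,n+1,k-1)\},$$

$$\Lambda(m,n,k)=\min\{\Lambda'(m,n,k),\ \Lambda(m,n+1,k)\}.$$

Here $\Lambda(0,n,k)=0$ for $k\ge0$, and infeasible states have value $\infty$. The optimum $\Lambda(N,1,\gamma)$ is found in $O(\gamma\bar nN)$ operations. □

### A.6. Proof of Theorem 3

We use an elementary implication for nonnegative numbers:

$$a'b'=ab\ \text{ and }\ a'\ge\max\{a,b\}\quad\Longrightarrow\quad a'+b'\ge a+b.\tag{12}$$

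It shows that an interchange between pools of equal size never lowers $V$. Applying such interchanges within each size, as in the proof of Theorem 1(b), gives a yield-maximal scheme in which the pools of each size form a chain $G_1\prec\dots\prec G_r$.

**Part (a).** Take such a scheme, sort all its pools by their largest rank, and lay them out consecutively in that order. This is the familiar conversion of a preemptive schedule into a nonpreemptive one (Phillips et al. 1998).

The interval $\tilde G$ that replaces $G$ ends at or before $\max G$, because all pools placed up to that point originally lay in $\{1,\dots,\max G\}$. Within the chain of size $n$, it follows that $F(\tilde G_i)\ge F(G_{i+1})$. Hence

$$\sum_{i=1}^r\big[F(G_i)-F(\tilde G_i)\big]\le F(G_1)-F(\tilde G_r)\le1-(1-\bar p)^n.$$

Multiply by $\beta n$, sum over the sizes, and apply Lemma 1.

**Part (b).** There are $O(N^4)$ profiles with at most two pool sizes, and we enumerate the permitted ones. With at most one pool size, the chain property determines a yield-maximal scheme.

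Suppose the pool sizes are $n_1$ and $n_2$. Let $M$ be the number of pooled subjects, of whom $r$ are in pools of size $n_1$. A standard scheme with the chain property is determined by the set $J=\{j_1<\dots<j_r\}\subseteq\{1,\dots,M\}$ of their ranks. Its yield is $V_1(J)+V_2(J^c)$, where $V_i$ cuts a sorted set into successive blocks of size $n_i$ and adds their yields.

These sets $J$ form a lattice under entrywise minimum and maximum. Applying (12) to each block, for each realization, shows that $V_1$ and $V_2$ are supermodular. Complementation exchanges meet and join, since it changes the counting function $|J\cap[1,m]|$ into $m-|J\cap[1,m]|$. Thus $V_1(J)+V_2(J^c)$ is supermodular in $J$.

The map $J\mapsto\{(i,l):1\le l\le j_i-i\}$ identifies this lattice with the ideals of a product of two chains having $r(M-r)$ elements. A submodular function on the ideals of a given finite poset can be minimized with polynomially many evaluations and arithmetic operations (Schrijver 2000; see also Iwata et al. 2001). Apply this result to $-V$, and use Lemma 1. □

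### A.7. Proof of Theorem 4

Put $M=2n+1$. Constants below may depend on $n$ and $N$.

**Step 1: Two moment inequalities.** For small $\varepsilon>0$, put $\alpha=\varepsilon^{N/2+1/4}$. Let $R$ take the values $-1,0,1,2$ with probabilities $\alpha,\ 1-\alpha-2\varepsilon,\ \varepsilon,\ \varepsilon$. Let $R_1\le\dots\le R_N$ be the order statistics of $N$ independent copies. Set $Z_m=R_m-\varepsilon^{2n+1/8}$ and

$$K=\sum_{m=n+2}^{M}Z_m-\sum_{m=2}^{n+1}Z_m,\qquad D=Z_{n+1}-Z_1.$$

Both $K$ and $D$ are bounded, nonnegative, and unaffected by the shift from $R$ to $Z$. We claim that, for small $\varepsilon$,

$$\mathbf E[Z_1K]>0\qquad\text{and}\qquad\mathbf E[D(K+Z_{n+1})]<0.\tag{13}$$

Counting the nonzero observations that each event requires gives

$$\Pr(R_2=-1)=O(\alpha^2)=o(\varepsilon^N),\qquad\Pr(R_1=-1,\,R_M>0)=O(\alpha\varepsilon^{N-2n})=o(\varepsilon^N),$$

$$\Pr(R_M>0)=O(\varepsilon^{N-2n}),\qquad\Pr(R_{n+1}>0)=O(\varepsilon^{N-n}).$$

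We have $K=0$ unless $R_2=-1$ or $R_M>0$. Thus $\mathbf E[K]=O(\varepsilon^{N-2n})$, and the negative part of $R_1K$ has mean $o(\varepsilon^N)$. With probability at least $\varepsilon^N$, exactly $M-1$ observations equal 1 and the rest equal 2, in which case $R_1K=1$. Therefore

$$\mathbf E[Z_1K]\ge(1-o(1))\varepsilon^N-O(\varepsilon^{N+1/8})>0.$$

Next, $D(K+R_{n+1})=0$ outside the three events $\{R_{n+1}>0\}$, $\{R_2=-1\}$, and $\{R_1=-1,R_M>0\}$. Its mean is thus $O(\varepsilon^{N-n})$. The event that one observation equals $-1$ and the rest equal zero gives $\mathbf E[D]\ge(1-o(1))\alpha$. Hence

$$\mathbf E[D(K+Z_{n+1})]\le O(\varepsilon^{N-n})-(1-o(1))\,\varepsilon^{N/2+2n+3/8}.$$

This is negative for small $\varepsilon$, because $N\ge6n+1$ implies $N-n>N/2+2n+3/8$. Fix $\varepsilon$ so that (13) holds.

**Step 2: The instance.** Put $q_0=n/(n+1)$. The sequence $kq_0^k$ attains its maximum $v$ exactly at $k=n$ and $k=n+1$, and $v\ge2q_0^2\ge8/9$. Choose

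$$Sp=\tfrac{19}{20},\qquad Se=\tfrac1{20}+\tfrac2{3v}\le\tfrac45,\qquad\lambda_2=10,\qquad\lambda_3=1.$$

Then $\ell=1/2$ and $\beta v=1$. Put

$$a=1+\tfrac32n(1-Se),\qquad\theta=\tfrac a2\,\mathbf E[Z_M+Z_{M+1}].$$

For small $\eta>0$, define

$$1-P_m=q_0(1-\eta Z_m),\qquad\lambda_1=\frac1{Se}\left(\frac{3n}2+1-\frac{\eta\theta(n+1)}{1-Se}\right).$$

The $P_m$ are order statistics of iid risks, which lie in $\mathcal I$ for small $\eta$. As $\eta\to0$, the quantity $\lambda_1(1-Se)$ tends to a limit of at least $1>\ell$. So property 2 holds for small $\eta$.

By (3), a pool of size $n$ or $n+1$ saves

$$\sigma(G)=\prod_{m\in G}(1-\eta Z_m)-1+\eta\sum_{m\in G}\big[\theta-q_0(1-Se)(\ell+\lambda_1Se)Z_m\big].\tag{14}$$

In particular,

$$\mathbf E[\sigma(G)]=\eta\sum_{m\in G}\big(\theta-a\,\mathbf E[Z_m]\big)+O(\eta^2).\tag{15}$$

**Step 3: Comparison with ordered schemes.** Minimizing cost means maximizing total expected savings. Let $\eta\to0$.

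*Case I: Some pool has a size other than $n$ and $n+1$.* The saving of a pool of size $k$ tends to $kq_0^k/v-1\le0$, and the limit is strictly negative for that pool. The savings of $\boldsymbol\Omega^\circ$ tend to zero, so $\boldsymbol\Omega^\circ$ is better.

*Case II: All pools have size $n$ or $n+1$, but the pooled ranks are not $\{1,\dots,M\}$.* Since $\mathbf E[Z_M]<\mathbf E[Z_{M+1}]$, the summands in (15) are positive for $m\le M$ and negative for $m>M$. Thus $\boldsymbol\Omega^\circ$ is better by an amount of order $\eta$.

*Case III: All pools have size $n$ or $n+1$, and they cover exactly $\{1,\dots,M\}$.* Then there is one pool of each size, say $A$ and $B$. Write $Z(A)=\sum_{m\in A}Z_m$. Expanding (14), the total expected saving is a quantity independent of the assignment, minus $\eta^2\,\mathbf E[Z(A)Z(B)]$, plus $O(\eta^3)$.

There are two ordered assignments in this case. Their values of $Z(A)Z(B)$ exceed the value under $\boldsymbol\Omega^\circ$ by:

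- $Z_1K$, if the larger pool comes first;
- $-D(K+Z_{n+1})$, if the smaller pool comes first.

Both differences have positive mean by (13). So $\boldsymbol\Omega^\circ$ is better by an amount of order $\eta^2$.

There are finitely many schemes, so one sufficiently small $\eta$ makes all these comparisons strict.

**Step 4: Smoothing.** The cost of each scheme is the expectation of a bounded continuous function of the $N$ iid risks. It is therefore continuous under weak convergence of their common law. Our four-point law is a weak limit of laws with positive smooth densities on a compact subinterval of $\mathcal I$. A sufficiently close approximation preserves all the strict comparisons. □
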